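# A square-root speed-up over optimal admissible weights in block iterative methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a consistent convex feasibility problem with $m$ sets in $\mathbb R^n$. Call a weight vector in $[0,1]^m$ admissible if the corresponding simultaneous projection step is firmly nonexpansive. The weights need not sum to one. Let $N$ be the number of admissible steps needed to halve the distance to the feasible set from every starting point, when the weights are planned with full knowledge of the solutions. We give a randomized simultaneous projection method that knows neither the solutions nor the admissible weights, and reduces this distance to a fraction $\varepsilon$ in $O(\sqrt N\log m\,\log(2/\varepsilon))$ iterations. An iteration uses two sweeps of projections and, in expectation, $O(\log^3m)$ products with the matrix of projection directions. In the worst case, the order $\sqrt N$ is optimal for methods that stay in the span of the computed projections. For linear equations and inequalities we show that $N$ is of order $\chi^2$. Here $\chi$ measures cancellation among Lagrange multipliers and equals the least Hoffman condition number over all absolute norms.

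*Keywords:* convex feasibility problem, block iterative methods, optimal weights, acceleration, Hoffman constant.
*2020 MSC:* Primary 90C25, 65K05; Secondary 65F10, 90C05.

## 1. Introduction

Many tasks in image reconstruction, treatment planning and optimization ask for a point that lies in each of $m$ closed convex sets $C_i\subset\mathbb R^n$. This is the convex feasibility problem (CFP). It is called the linear feasibility problem (LFP) when the sets are hyperplanes and half-spaces. Large instances are commonly solved by steps of the form
$$T_w(x)=x+\sum_{i=1}^m w_i\,(P_i(x)-x),$$
where $P_i$ is the projection onto $C_i$. Sequential, simultaneous and block iterative methods differ in their choice of the weights $w_i$; see [1, 4, 6, 8, 20].

Nikazad and Abbasi [22] proposed to take, in each step, the weights that bring the iterate closest to a solution $x^*$. For linear equations they showed that $x^*$ drops out and the block Kaczmarz method results. For other sets the rule needs $x^*$, and they left its applicability open. They also noticed that weights which are best for one step can be inferior after two [22, Remark 2.5]. Two questions follow. How fast are the best weights, planned ahead with knowledge of the solutions? Can an implementable method keep up with them?

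We answer both questions for *admissible* weights, which are the $w\in[0,1]^m$ that make $T_w$ firmly nonexpansive. Planning ahead gains only a constant factor in the worst case over starting points. Moreover, an implementable method needs only the square root of the number of steps taken by the best plan, up to logarithmic factors. The basic estimate is that the iterates of a single run satisfy
$$\sum_{i=1}^m w_i\operatorname{dist}(x^k,C_i)^2\le O(\log^2m)\,\frac{\operatorname{dist}(x^0,\bigcap_iC_i)^2}{k^2}\qquad\text{for all admissible }w. \tag{1.1}$$
No regularity of the sets is assumed, and an iteration is parallel and of nearly linear cost.

For one prescribed $w$, Nesterov's method [21] gives (1.1) without the logarithm. Many weights can be handled together if each iteration solves a quadratic program with $m$ linearized constraints, as in the minimax scheme of [21, Section 2.3] or the accelerated Polyak minorant method [9]. For the LFP, however, that subproblem is as large as the original problem. Restarted first-order methods for the LFP have rates governed by an error bound in one prescribed norm [2, 7, 15, 19]. Up to logarithmic factors, our method attains the best such rate over all absolute norms on the residual, and hence over all row scalings.

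For linear equations, Jambulapati et al. [16] compute nearly optimal *fixed* row weights with $\tilde O(\kappa_*^{3/2})$ matrix-vector products, where $\kappa_*$ is the least condition number of $A^T\operatorname{diag}(w)A$. For inequalities, even the best fixed weights can give a condition number that exceeds ours by a power of $m$ (Example 4.4). Accelerated bounds free of scaling are also known for certain problems with nonnegative data [12, 13]. We make no sign assumption.

The proof combines Nesterov's acceleration with two further known ideas. One is to reweight at each step without computing globally good weights, as in [17]. The other is to lower weights along directions of large eigenvalue, as in the filters of robust statistics [11, 14]. The difficulty is that changing the weights changes the function on which the momentum was built. The new ingredient is a potential, formed from one tolerance for each set, that pays for these changes.

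Section 2 defines the benchmark and the algorithms. Section 3 proves (1.1) in Theorem 3.5, estimates the speed of optimal admissible weights in Theorem 3.6, and obtains the main result in Theorem 3.7. Section 4 treats the LFP, including convex objectives and inconsistent systems.

## 2. Preliminaries and algorithms

Let $C_1,\dots,C_m$, $m\ge2$, be nonempty closed convex subsets of $\mathbb R^n$. Except in Proposition 4.6, their intersection $C$ is nonempty. We write $P_C$ and $d_C$ for the projection onto $C$ and the distance to it, and $\|\cdot\|$ for the Euclidean and spectral norms. Put
$$r_i(x)=x-P_i(x),\qquad d_i(x)=\|r_i(x)\|,\qquad f_i=\tfrac12d_i^2,\qquad u_i(x)=r_i(x)/d_i(x),$$
with $u_i=0$ on $C_i$. A *sweep* is the evaluation of all $P_i$ at one point.

The map $r_i$ is nonexpansive and is the gradient of the convex function $f_i$; see [5]. Hence
$$D_i(x,y):=f_i(x)-f_i(y)-\langle r_i(y),x-y\rangle$$
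lies between $0$ and $\frac12\|x-y\|^2$. Also $u_i(y)$ is a subgradient of $d_i$, that is,
$$d_i(x)\ge d_i(y)+\langle u_i(y),x-y\rangle. \tag{2.1}$$
For $w\ge0$ let $G_y(w)=\sum_iw_iu_i(y)u_i(y)^T$. The matrix with columns $\sqrt{w_i}\,u_i(y)$ has squared norm $\|G_y(w)\|$, so
$$\Big\|\sum_iw_ir_i(y)\Big\|^2\le\|G_y(w)\|\sum_iw_id_i(y)^2. \tag{2.2}$$

Let $\Omega$ be either $\mathbb R^n$ or an open ball that is centred at a point of $C$ and contains the starting point $x^0$. The algorithms do not depend on $\Omega$. A smaller $\Omega$ gives a stronger benchmark.

**Definition 2.1.** A vector $w\in[0,1]^m$ is *admissible* if $\sum_iw_ir_i$ is nonexpansive on $\Omega$. The set of admissible vectors is $W$, and
$$\rho(x)=\max_{w\in W}\Big(\sum_iw_id_i(x)^2\Big)^{1/2}.$$
A *path of $N$ steps* from $x$ is a sequence $v^0=x,v^1,\dots,v^N$ with
$$v^j\in\operatorname{conv}\{T_w(v^l):w\in W,\ l<j\}.$$
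For $\varepsilon\ge0$, let $N(\varepsilon)$ be the least $N$, possibly infinite, such that every $x\in\Omega$ with $d_C(x)>\varepsilon$ starts a path with $d_C(v^N)\le\frac12d_C(x)$.

For $\Omega=\mathbb R^n$, admissibility means that $T_w$ is firmly nonexpansive, by the Baillon–Haddad theorem [5]. The number $N$ of the abstract is then $N(0)$.

The set $W$ is compact and convex and contains all convex weights. In particular,
$$\max_id_i(x)\le\rho(x)\le\Big(\sum_id_i(x)^2\Big)^{1/2}. \tag{2.3}$$
It is often much larger than the simplex. For example, if $C_i$ constrains only the coordinates in an index set $J_i$, then $w$ is admissible whenever $\sum_{i:\,j\in J_i}w_i\le1$ for every coordinate $j$.

Paths cover sequential, block iterative and string-averaging methods, with any control and any look-ahead. If each block of equations is regarded as one set, they also cover the unrelaxed sequential and simultaneous block Kaczmarz methods.

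Negative weights and unbounded extrapolation are not covered, and some restriction of this kind is to be expected. With unrestricted weights, one step solves a nonsingular linear system from a generic starting point (cf. [22, Remark 4.4]). In contrast, the worst-case number of matrix-vector products for that task grows linearly with the condition number [10].

The algorithms exploit only two properties of $W$.

**Lemma 2.2.** *If $w\in W$ and $x,y\in\Omega$, then $\sum_iw_iD_i(x,y)\le\frac12\|x-y\|^2$ and $\|G_y(w)\|\le1$.*

**Proof.** The first inequality follows by integrating $\sum_iw_ir_i$ along the segment from $y$ to $x$. For $x$ close to $y$, the right side of (2.1) is nonnegative for every $i$. Squaring gives $D_i(x,y)\ge\frac12\langle u_i(y),x-y\rangle^2$, so the second inequality follows from the first. □

Let $p=\lceil\log_2m\rceil$ and $\psi(\mu)=\frac p{p+1}\mu^{1+1/p}$. For $s,c\ge0$ define
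$$\varphi(s,c)=\max_{0\le\mu\le1}\{\mu s-c\,\psi(\mu)\}. \tag{2.4}$$
The maximum is attained at
$$\theta(s,c)=\min\{1,(s/c)^p\},$$
where $\theta(0,c)=0$ for all $c$, and $\theta(s,0)=1$ for $s>0$.

Each set carries a *tolerance* $c_i$. Its weight is $\theta(s_i,c_i)$, where $s_i$ is a multiple of $f_i$. We also keep a number $t$ such that $\langle w,c\rangle\le t$ for all $w\in W$. Tolerances are raised in only two ways, and Lemma 2.2 says how much must be added to $t$ in each case.

We allow a convex function $h$ with nonexpansive gradient on $\mathbb R^n$. It is needed only for Corollary 4.5. For the CFP we take $h=0$.

**Algorithm 2.3.** Weights

**Input:** a point $y$, a number $\alpha>0$ and a nonnegative pair $(c,t)$. Write
$$s_i=\alpha f_i(y),\quad u_i=u_i(y),\quad G=G_y,\quad \Theta(c)=(\theta(s_i,c_i))_{i=1}^m,\quad g(w)=\nabla h(y)+\sum_iw_ir_i(y).$$

**Trial:** Start from the input pair. For each *level* $\ell=2^{p-1},2^{p-2},\dots,2^8$ (there is none if $p\le8$), store $c^{(\ell)}=c$ and then perform the following *cut* $40p$ times.

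1. Draw a standard Gaussian vector $\xi\in\mathbb R^n$. Put $v=G(\Theta(c))^p\xi$ and $\tau_i=\langle u_i,v\rangle^2/\|v\|^2$, with $\tau=0$ if $v=0$.
2. Take as candidates the number $0$ and the positive numbers among $(2^{j/p}s_i-c_i)/\tau_i$, where $\tau_i>0$ and $j=0,\dots,p$. Let $\eta$ be the least candidate with $\langle\Theta(c+\eta\tau),\tau\rangle\le\ell/4$.
3. Replace $(c,t)$ by $(c+\eta\tau,\ t+\eta)$.

Call the final pair $(c',t')$ and put
$$\theta=\Theta(c'),\qquad \omega=\theta+\sum_\ell\beta_\ell\big(\Theta(c^{(\ell)})-\theta\big),\qquad\beta_\ell=128/\ell.$$

**Test:** Return $(\theta,\omega,c',t')$ if
$$\sum_i\theta_i\langle u_i,g(\theta)\rangle^2\le256\,\|g(\theta)\|^2, \tag{2.5}$$
$$\|g(\omega)-g(\theta)\|^2\le256p\sum_i(\omega_i-\theta_i)d_i(y)^2. \tag{2.6}$$
Otherwise discard the trial and make an independent one.

Let $M=2^{13}p^2$, $\alpha_k=k^2/M$ and $\gamma_k=\alpha_k-\alpha_{k-1}$.

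**Algorithm 2.4.** Accelerated simultaneous projections

**Initialization:** Choose $x^0\in\mathbb R^n$ and put $z^0=x^0$, $c^0=0$, $t_0=0$.

**Iterative Step:** For $k\ge1$ put
$$y^k=(\alpha_{k-1}x^{k-1}+\gamma_kz^{k-1})/\alpha_k.$$
Obtain $(\theta,\omega,c',t')$ from Algorithm 2.3 with input $y^k$, $\alpha_k$, $(c^{k-1},t_{k-1})$. With $\Delta=-g(\theta)/(528p)$, compute
$$\begin{aligned}
x^k&=y^k+\Delta,\\
z^k&=z^{k-1}-\gamma_k\,g(\omega),\\
c_i^k&=c_i'+4\alpha_k\big(D_i(x^k,y^k)+p\langle u_i(y^k),\Delta\rangle^2\big),\\
t_k&=t'+(4p+2)\alpha_k\|\Delta\|^2,\\
\delta_k&=\frac2{\alpha_k}\Big(t_k+\sum_i\varphi\big(\alpha_kf_i(x^k),c_i^k\big)\Big).
\end{aligned}$$

The number $\delta_k$ will turn out to be an upper bound for $\rho(x^k)^2$. It provides a restart rule, in the manner of [15], that needs no information about the problem.

**Algorithm 2.5.** Restarted method

**Initialization:** Put $\hat x^0=x^0$ and $\sigma_j=2^{-j}\big(\sum_id_i(x^0)^2\big)^{1/2}$. Stop if $\sigma_0=0$.

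**Iterative Step:** In stage $j\ge0$, run Algorithm 2.4 with $h=0$ from $\hat x^j$ until $\delta_k\le\sigma_{j+1}^2$. Then put $\hat x^{j+1}=x^k$.

**Remark 2.6.** We work in exact real arithmetic. An iteration needs two sweeps, at $y^k$ and $x^k$. A trial needs no further projections. It uses $O(p^3)$ products with the matrix $[u_1,\dots,u_m]$ or its transpose. It also uses $O((m+n)p^4)$ scalar operations, since $\eta$ is found by sorting and bisection. All of this has polylogarithmic parallel depth. By Lemma 3.3 below, the expected number of trials per iteration is at most two.

## 3. Convergence of the algorithms

We start with the properties of $\varphi$.

**Lemma 3.1.** *Let $s,c\ge0$ and $\theta=\theta(s,c)$.*

*(a) We have $\varphi(s,c)\ge0$ and $s\le\varphi(s,c)+c$. Also $\mu\le4\psi(\mu)+1/m$ for $\mu\in[0,1]$.*

*(b) If $c'\ge c$ and $\theta'=\theta(s,c')$, then $\theta'\le\theta$ and*
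$$\varphi(s,c)-\varphi(s,c')\ge\max\Big\{\psi(\theta')(c'-c),\ \frac{(\theta-\theta')s}{p+1}\Big\}.$$

*(c) If $b,\tau\ge0$, $e^2\le2s\tau$ and $s+e+b\ge0$, then*
$$\varphi\big(s+e+b,\ c+4(b+p\tau)\big)\le\varphi(s,c)+\theta e+p\theta\tau+\frac{b+p\tau}m.$$

**Proof.** (a) The first two claims follow by taking $\mu=0$ and $\mu=1$ in (2.4). If $\mu\ge2^{-p}$ then $\psi(\mu)\ge\mu/4$, and otherwise $\mu<1/m$.

(b) The first bound follows by inserting $\mu=\theta'$ in (2.4). The second follows from the identity
$$\varphi(s,c)=\frac{\theta s}{p+1}+\frac p{p+1}\max\{s-c,0\},$$
whose last term is nonincreasing in $c$.

(c) We first show that, for all $\mu\in[0,1]$,
$$\mu(s+e)-c\psi(\mu)\le\varphi(s,c)+\theta e+p\tau(\mu+\theta). \tag{3.1}$$
This is clear if $s=0$, since then $e=0$. Let $s>0$, so that $\theta>0$ and $c\theta^{1/p}\le s$. Consider
$$I:=\varphi(s,c)-\big(\mu s-c\psi(\mu)\big)=\int_\mu^\theta(s-c\zeta^{1/p})\,d\zeta.$$
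If $\mu\le\zeta\le\theta$, then
$$s-c\zeta^{1/p}\ge s\big(1-(\zeta/\theta)^{1/p}\big)\ge\frac{s(\theta-\zeta)}{p\theta}.$$
If $\theta<\zeta\le\mu$, then $\theta<1$. Hence $c\theta^{1/p}=s$ and
$$c\zeta^{1/p}-s\ge\frac sp\ln\frac\zeta\theta\ge\frac{s(\zeta-\theta)}{p\mu}.$$
In both cases $I\ge s(\mu-\theta)^2/(2p(\mu+\theta))$. By Young's inequality,
$$(\mu-\theta)e\le I+\frac{p(\mu+\theta)e^2}{2s}\le I+p\tau(\mu+\theta),$$
which is (3.1).

Now add $\mu b-4(b+p\tau)\psi(\mu)$ to both sides of (3.1). The terms on the right that depend on $\mu$ sum to $(b+p\tau)(\mu-4\psi(\mu))$. By (a), this is at most $(b+p\tau)/m$. Maximizing over $\mu$ finishes the proof. □

In the next three lemmas we use the notation of Algorithm 2.3 and put $\Phi(c)=\sum_i\varphi(s_i,c_i)$. The first lemma shows that the weights $\omega$ produce a surplus that is at least twice the cost of the cuts.

**Lemma 3.2.** *Every cut is well defined. For a trial that leads from $(c,t)$ to $(c',t')$, put*
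$$S=\sum_\ell\beta_\ell\big(\Phi(c^{(\ell)})-\Phi(c')\big).$$
*Then $\theta_i\le\omega_i\le1$ for all $i$, and*
$$t'-t\le\frac S2,\qquad \sum_i\big(\omega_is_i-c_i\psi(\omega_i)\big)\ge\Phi(c')+S,\qquad \sum_i(\omega_i-\theta_i)s_i\le2pS. \tag{3.2}$$

**Proof.** Consider a cut at level $\ell$ that starts from tolerances $\tilde c$, and let
$$Q(\eta)=\langle\Theta(\tilde c+\eta\tau),\tau\rangle.$$
Note that $0\le\tau_i\le1$, and that $\tau_i>0$ implies $s_i>0$. At the largest candidate, every index with $\tau_i>0$ has tolerance at least $2s_i$, and hence weight at most $1/m$. So $Q\le1$ there, and $\eta$ exists.

Suppose that $\eta>0$, and let $\eta^-$ be the preceding candidate. Fix $i$ with $\tau_i>0$. Between $\eta^-$ and $\eta$, the ratio of the $i$th tolerance to $s_i$ stays within one of the intervals $[0,1]$, $[2^{j/p},2^{(j+1)/p}]$ or $[2,\infty)$. Thus the weight at $\eta^-$ is at most $1/m$ plus twice the weight at $\eta$. It follows that
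$$\ell/4<Q(\eta^-)\le2Q(\eta)+1,$$
and so $Q(\eta)-1\ge\ell/16$. By Lemma 3.1(a) and (b),
$$\Phi(\tilde c)-\Phi(\tilde c+\eta\tau)\ge\frac\eta4\,(Q(\eta)-1)\ge\frac{\eta\ell}{64}.$$
Therefore level $\ell$ increases $t$ by at most $\frac12\beta_\ell(\Phi(c^{(\ell)})-\Phi(c'))$. This gives the first inequality in (3.2).

Since $\sum_\ell\beta_\ell\le1$, the vector $\omega$ is a convex combination of $\theta$ and the vectors $\Theta(c^{(\ell)})\ge\theta$. The function
$$V(w)=\sum_i\big(w_is_i-c_i\psi(w_i)\big)$$
is concave, and $V(\Theta(\tilde c))\ge\Phi(\tilde c)$ whenever $\tilde c\ge c$. Hence $V(\omega)\ge\Phi(c')+S$, which is the second inequality. The third follows from Lemma 3.1(b) and $p+1\le2p$. □

Call a trial *good* if $\|G(\theta)\|\le256$ and $\|G(\Theta(c^{(\ell)}))\|\le2\ell$ for every level $\ell$.

**Lemma 3.3.** *A trial is good with probability at least $1-1/(2m)$. A good trial passes the test and satisfies $\|G(\omega)\|\le256p$.*

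**Proof.** There are at most $p-1$ levels. In a good trial, therefore,
$$\|G(\omega-\theta)\|\le\sum_\ell2\ell\beta_\ell\le256(p-1).$$
Together with (2.2), this proves the second statement.

At the start of a trial, $\|G(\Theta(c))\|\le m\le2^p$. So we may assume $p\ge9$. Consider a cut at level $\ell$, conditionally on the past. Let $w\ge w'$ be the weights before and after it, and put
$$B=G(w),\qquad B'=G(w'),\qquad q=2p+1,\qquad Z=\operatorname{tr}B^q.$$
We claim that
$$\|B\|>\ell\quad\Longrightarrow\quad\mathbb E\operatorname{tr}B'^q\le\tfrac{11}{12}Z. \tag{3.3}$$

The matrix $B$ has rank at most $m$, so Hölder's inequality gives
$$\mathbb E\|v\|^2=\operatorname{tr}B^{2p}\le m^{1/q}Z^{1-1/q}\le2Z/\ell.$$
Also $\mathbb E\,v^TBv=Z$, and the choice of $\eta$ gives $v^TB'v\le\frac\ell4\|v\|^2$. Hence $\mathbb E\,v^T(B-B')v\ge Z/2$.

The variable $\langle u_i,v\rangle$ is centred Gaussian with variance $\varsigma_i=u_i^TB^{2p}u_i$, and $\sum_iw_i\varsigma_i=Z$. We omit the indices with $\varsigma_i=0$ and apply the Cauchy–Schwarz inequality:
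$$\frac{Z^2}4\le\Big(\mathbb E\sum_i(w_i-w_i')\varsigma_i\Big)\Big(\mathbb E\sum_i\frac{w_i\langle u_i,v\rangle^4}{\varsigma_i}\Big)=3Z\ \mathbb E\operatorname{tr}\big((B-B')B^{2p}\big).$$
Thus $\mathbb E\operatorname{tr}(B'B^{2p})\le\frac{11}{12}Z$.

For a unit eigenvector $e$ of $B'$ with eigenvalue $\lambda$, Jensen's inequality gives $e^TB^{2p}e\ge(e^TBe)^{2p}\ge\lambda^{2p}$. Multiplying by $\lambda$ and summing over an eigenbasis yields $\operatorname{tr}B'^q\le\operatorname{tr}(B'B^{2p})$. This proves (3.3).

Suppose that level $\ell$ begins with norm at most $2\ell$, so that initially $Z\le2^{3p+1}\ell^q$. The matrices decrease from cut to cut. If the norm exceeds $\ell$ at the end of the level, then it did so throughout, and the final trace exceeds $\ell^q$. Apply (3.3) repeatedly to the trace multiplied by the indicator that the norm exceeds $\ell$. By Markov's inequality, the level ends with norm above $\ell$ with probability at most
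$$(11/12)^{40p}\,2^{3p+1}\le2^{1-2p}.$$
A union bound over the levels gives a failure probability of at most $p\,2^{1-2p}\le2^{-p-1}\le1/(2m)$. □

For $\bar x\in\mathbb R^n$ define $E_0(\bar x)=\frac12\|x^0-\bar x\|^2$ and
$$E_k(\bar x)=\tfrac12\alpha_k\delta_k+\alpha_k\big(h(x^k)-h(\bar x)\big)+\tfrac12\|z^k-\bar x\|^2.$$

**Lemma 3.4.** *In iteration $k$ of Algorithm 2.4,*
$$E_k(\bar x)\le E_{k-1}(\bar x)+\gamma_k\sum_i\omega_if_i(\bar x).$$

**Proof.** Write $y=y^k$, $\alpha=\alpha_k$, $\gamma=\gamma_k$ and $(c,t)=(c^{k-1},t_{k-1})$. Subtracting a constant from $h$, we may assume $h(\bar x)=0$. We compare both sides with
$$Y=\Phi(c')+t'+\alpha h(y)+\tfrac12\|z^k-\bar x\|^2.$$

*Upper bound for $E_k$.* Apply Lemma 3.1(c) to $(s_i,c_i')$ with
$$e_i=\alpha\langle r_i(y),\Delta\rangle,\qquad b_i=\alpha D_i(x^k,y),\qquad\tau_i=\alpha\langle u_i,\Delta\rangle^2.$$
Here $e_i^2=2s_i\tau_i$ and $s_i+e_i+b_i=\alpha f_i(x^k)$. By (2.5), $\sum_i\theta_i\tau_i\le256\alpha\|\Delta\|^2$. Also $b_i+p\tau_i\le(p+\frac12)\alpha\|\Delta\|^2$. Sum over $i$, and use the definition of $t_k$ and the bound
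$$h(x^k)\le h(y)+\langle\nabla h(y),\Delta\rangle+\tfrac12\|\Delta\|^2.$$
Since $261p+3\le264p$, this gives
$$E_k(\bar x)\le Y+\alpha\langle g(\theta),\Delta\rangle+(261p+3)\alpha\|\Delta\|^2\le Y-\frac{\alpha\|g(\theta)\|^2}{1056p}. \tag{3.4}$$

*Lower bound for $E_{k-1}$.* The function $F=h+\sum_i\omega_if_i$ is convex, and $\nabla F(y)=g(\omega)$. Taking $\mu=\omega_i$ in (2.4) gives
$$E_{k-1}(\bar x)\ge\alpha_{k-1}F(x^{k-1})-\sum_ic_i\psi(\omega_i)+t+\tfrac12\|z^{k-1}-\bar x\|^2.$$
For $k=1$ this holds with equality. By convexity and the definitions of $y$ and $z^k$,
$$\alpha_{k-1}F(x^{k-1})+\gamma F(\bar x)\ge\alpha F(y)+\gamma\langle g(\omega),\bar x-z^{k-1}\rangle,$$
$$\tfrac12\|z^{k-1}-\bar x\|^2+\gamma\langle g(\omega),\bar x-z^{k-1}\rangle=\tfrac12\|z^k-\bar x\|^2-\tfrac12\gamma^2\|g(\omega)\|^2.$$
Since $\alpha F(y)=\alpha h(y)+\sum_i\omega_is_i$, the first two inequalities of (3.2) now give
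$$E_{k-1}(\bar x)+\gamma F(\bar x)\ge Y+\tfrac12S-\tfrac12\gamma^2\|g(\omega)\|^2. \tag{3.5}$$

*Comparison.* By (2.6) and the third inequality of (3.2),
$$\alpha\|g(\omega)-g(\theta)\|^2\le512p\sum_i(\omega_i-\theta_i)s_i\le1024p^2S.$$
Since $\gamma^2\le4\alpha/M$, it follows that
$$\tfrac12\gamma^2\|g(\omega)\|^2\le\frac{\alpha\big(\|g(\theta)\|^2+\|g(\omega)-g(\theta)\|^2\big)}{2048p^2}\le\frac{\alpha\|g(\theta)\|^2}{1056p}+\frac S2.$$
Together with (3.4) and (3.5), this proves the lemma. □

The estimates in the rest of this section hold for every outcome of the accepted trials. Randomness affects only their cost.

**Theorem 3.5.** *Let $x^*\in C$, and suppose that $h=0$ or $\Omega=\mathbb R^n$. Then Algorithm 2.4 satisfies, for all $k\ge1$,*
$$\rho(x^k)^2\le\delta_k,\qquad\delta_k+2\big(h(x^k)-h(x^*)\big)\le\frac{M\|x^0-x^*\|^2}{k^2}.$$
*If $h=0$, then moreover $\|x^k-x^*\|\le\|x^0-x^*\|$ and*
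$$\rho(x^k)\le\frac{91\lceil\log_2m\rceil\,d_C(x^0)}k.$$

**Proof.** Lemma 3.4 gives $E_k(x^*)\le E_0(x^*)$, which implies the second inequality.

Let $h=0$. Since $\delta_k\ge0$, we also get $\|z^k-x^*\|\le\|x^0-x^*\|$. Put $\Sigma=\sum_i\theta_id_i(y^k)^2$. By the Cauchy–Schwarz inequality and (2.5),
$$\|g(\theta)\|^2=\sum_i\theta_id_i(y^k)\langle u_i,g(\theta)\rangle\le16\sqrt\Sigma\,\|g(\theta)\|.$$
So $\|g(\theta)\|^2\le256\,\Sigma$, while (2.1) gives $\langle g(\theta),y^k-x^*\rangle\ge\Sigma$. Hence $\|x^k-x^*\|\le\|y^k-x^*\|$. As $y^k$ is a convex combination of $x^{k-1}$ and $z^{k-1}$, induction shows that $x^k$ and $y^k$ stay within distance $\|x^0-x^*\|$ of $x^*$. This holds for every $x^*\in C$, so these points lie in $\Omega$.

Under either hypothesis, Lemma 2.2 therefore applies at all iterates. Let $w\in W$. A cut increases $\langle w,c\rangle$ by $\eta\langle w,\tau\rangle\le\eta$. The update in Algorithm 2.4 increases it by at most $(4p+2)\alpha_k\|\Delta\|^2$. Thus $\langle w,c^k\rangle\le t_k$. By Lemma 3.1(a) and $w_i\le1$,
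$$\alpha_k\sum_iw_if_i(x^k)\le\sum_i\varphi\big(\alpha_kf_i(x^k),c_i^k\big)+\langle w,c^k\rangle\le\tfrac12\alpha_k\delta_k.$$
This proves $\rho(x^k)^2\le\delta_k$. The last claim follows with $x^*=P_C(x^0)$. □

The next theorem shows that $\rho$ also governs the speed of optimal admissible weights. Put
$$K(\varepsilon)=\sup\{d_C(x)/\rho(x):x\in\Omega,\ d_C(x)>\varepsilon\}.$$
By the *greedy rule* we mean the choice of $w\in W$ that minimizes $\|T_w(x)-P_C(x)\|$. It is the rule of [22], restricted to $W$ and aimed at the nearest solution.

**Theorem 3.6.** *For $0\le\varepsilon<d_C(x^0)$,*
$$\tfrac14K(\varepsilon)^2\le N(\varepsilon)\le\big\lceil K(\varepsilon/2)^2\ln4\big\rceil,$$
*and the greedy rule achieves the upper bound. In particular, the greedy rule halves $d_C$ from every point of $\Omega$ within $6N(0)$ steps.*

**Proof.** Let $w\in W$, $v\in\Omega$ and $x\in\mathbb R^n$. By (2.1), $\langle r_i(v),v-x\rangle\ge d_i(v)(d_i(v)-d_i(x))$. With (2.2) and Lemma 2.2 we obtain
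$$\|T_w(v)-x\|^2\le\|v-x\|^2+\sum_iw_i\big(2d_i(v)d_i(x)-d_i(v)^2\big). \tag{3.6}$$
Taking $x\in C$ shows that paths which start in $\Omega$ stay there.

The sum in (3.6) is at most $\sum_iw_id_i(x)^2\le\rho(x)^2$. By induction and convexity of the squared norm, every path from $x\in\Omega$ satisfies $\|v^j-x\|^2\le j\rho(x)^2$. A path that halves $d_C$ must move at least $d_C(x)/2$. This proves the lower bound.

Taking $x=P_C(v)$ in (3.6) shows that a greedy step from $v$ decreases $d_C^2$ by at least $\rho(v)^2$. As long as $d_C>\varepsilon/2$, each step thus multiplies $d_C^2$ by at most $1-K(\varepsilon/2)^{-2}$. This proves the upper bound. The last claim follows from $4\ln4<6$. □

We can now prove the main result.

**Theorem 3.7.** *Let $C\ne\emptyset$ and $R=d_C(x^0)>0$. The whole sequence of iterates $x^k$ produced by the stages of Algorithm 2.5 converges to a point of $C$. For $0<\varepsilon<R$, all iterates after the first*
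$$O\Big(\sqrt{N(\varepsilon)}\ \log m\ \log\frac{2R}\varepsilon\Big)$$
*lie within distance $\varepsilon$ of $C$. The implied constant is absolute.*

**Proof.** By Theorem 3.5, stage $j$ ends after at most
$$1+2\sqrt M\,d_C(\hat x^j)/\sigma_j$$
iterations. No later iterate is farther than $\hat x^j$ from any point of $C$. By (2.3) and the stopping rule,
$$\max_id_i(\hat x^j)\le\rho(\hat x^j)\le\sigma_j\to0.$$
So the bounded sequence $\hat x^j$ has a cluster point in $C$, and all iterates converge to it.

Assume that $N(\varepsilon)$ is finite and put $\bar K=2\sqrt{N(\varepsilon)}$. It suffices to count the iterations in stages with $d_C(\hat x^j)>\varepsilon$. For such a stage, Theorem 3.6 gives $d_C(\hat x^j)\le\bar K\sigma_j$. Hence $\sigma_j>\varepsilon/\bar K$, and the stage has length at most
$$1+2\sqrt M\min\{\bar K,\ R/\sigma_j\}.$$
Since $\sigma_0\le\sqrt m\,R$, there are at most $1+\log_2(\sqrt m\,\bar KR/\varepsilon)$ such stages. Over those with $\sigma_j\ge R/\bar K$, the numbers $R/\sigma_j$ sum to at most $2\bar K$. At most $1+\log_2(R/\varepsilon)$ stages remain. The total is at most
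$$1+\log_2\frac{\sqrt m\,\bar KR}\varepsilon+2\sqrt M\,\bar K\Big(3+\log_2\frac R\varepsilon\Big),$$
which has the stated order. □

If $\Omega$ is a ball and $\varepsilon>0$, then $N(\varepsilon)$ is finite by compactness, (2.3) and Theorem 3.6. The theorem therefore also applies to degenerate intersections.

**Remark 3.8.** The square root cannot be improved for methods that start at $0$ and keep all their points in the span of the projections already computed. Algorithm 2.5 is such a method. We use the chain construction of [3, 21]. In $\mathbb R^n$ let
$$C_1=\{x_1=1,\ x_2=x_3,\ x_4=x_5,\dots\},\qquad C_2=\{x_1=x_2,\ x_3=x_4,\dots\}.$$
Then $C=\{(1,\dots,1)\}$. With the convention $x_0=1$, the weights $(\frac12,\frac12)$ give
$$\rho(x)^2\ge\frac14\sum_{j=1}^n(x_j-x_{j-1})^2\ge\frac{d_C(x)^2}{4n^2}.$$
Hence $N(0)\le6n^2$ for $\Omega=\mathbb R^n$. After $k$ sweeps only the first $k$ coordinates can be nonzero, so $d_C^2\ge n-k$. Halving the initial distance takes at least $3n/4\ge0.3\sqrt{N(0)}$ sweeps.

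## 4. Implementation and results for the LFP

Let $A\in\mathbb R^{m\times n}$ have rows $a^i$ of unit length. Let each $C_i$ be given by $\langle a^i,x\rangle=b_i$ or by $\langle a^i,x\rangle\le b_i$, and take $\Omega=\mathbb R^n$. We write $d(x)=(d_i(x))_{i=1}^m$.

Here $u_i(y)\in\{0,\pm a^i\}$, and both $d_i(y)$ and the sign are read from $Ay-b$. An iteration therefore accesses $A$ only through products with $A$ and $A^T$. Their expected number is $O(\log^3m)$.

Admissibility is almost a spectral condition. For $w\ge0$,
$$\Big\|\sum_iw_ia^i(a^i)^T\Big\|\le1\ \Longrightarrow\ w\in W\ \Longrightarrow\ \Big\|\sum_iw_ia^i(a^i)^T\Big\|\le2. \tag{4.1}$$
For the first implication, note that $w_i\le1$ and that $r_i(x)-r_i(y)=\zeta_ia^i$ with $|\zeta_i|\le|\langle a^i,x-y\rangle|$. Hence
$$\Big\|\sum_iw_i\zeta_ia^i\Big\|^2\le\sum_iw_i\zeta_i^2\le\|x-y\|^2.$$
For the second, fix $v$ and apply Lemma 2.2 at the points $\pm sv$ with $s$ large. Every constraint with $\langle a^i,v\rangle\ne0$ is violated at one of them.

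### 4.1. The condition number of optimal weights

For $\lambda\in\mathbb R^m$ put
$$U(\lambda)=\max_{\epsilon\in\{-1,1\}^m}\Big\|\sum_i\epsilon_i\lambda_ia^i\Big\|.$$
For $\bar x\in C$, let $\Lambda(\bar x)$ be the cone of multipliers at $\bar x$. Thus $\lambda_i\ge0$ for inequalities, and $\lambda_i=0$ for inequalities that are inactive at $\bar x$. For $\lambda\in\Lambda(\bar x)$ and all $x$,
$$\langle A^T\lambda,x-\bar x\rangle\le\sum_i|\lambda_i|d_i(x). \tag{4.2}$$
Define
$$\chi=\sup_{x\notin C}\ \min\Big\{\frac{U(\lambda)}{\|A^T\lambda\|}:\lambda\in\Lambda(P_C(x)),\ A^T\lambda=x-P_C(x)\Big\}.$$
So $\chi\ge1$, and $\chi$ measures the cancellation needed to build a normal vector of $C$ from the normals of the constraints.

A norm $\nu$ on $\mathbb R^m$ is *absolute* if it depends only on the absolute values of the coordinates. Its dual $\nu^*$ is then absolute too. Put
$$\|A\|_\nu=\max_{\|v\|\le1}\nu(Av),\qquad H_\nu=\sup_{x\notin C}\frac{d_C(x)}{\nu(d(x))}.$$
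The Hoffman constant $H_\nu$ is finite; see [23]. The product $\|A\|_\nu H_\nu$ is the condition number of the system in the norm $\nu$. Row scalings are included in the choice of $\nu$. By duality,
$$U(\lambda)\le\|A\|_\nu\,\nu^*(\lambda). \tag{4.3}$$

We use the little Grothendieck theorem [24, Section 5]. It states that for a linear map $T$ from real $\ell_\infty^m$ into a Euclidean space, there is a probability vector $\mu$ with
$$\|T\zeta\|^2\le\frac\pi2\|T\|^2\sum_i\mu_i\zeta_i^2\qquad\text{for all }\zeta.$$

**Lemma 4.1.** *For all $\lambda$ and $x$, $\ \sum_i|\lambda_i|d_i(x)\le\sqrt{\pi/2}\ U(\lambda)\,\rho(x)$.*

**Proof.** Assume $\lambda\ne0$. The map $T\zeta=\sum_i\zeta_i\lambda_ia^i$ has norm $U(\lambda)$. Take $\mu$ as above, and note that $\mu_i>0$ whenever $\lambda_i\ne0$. For these indices put
$$w_i=\frac{2\lambda_i^2}{\pi U(\lambda)^2\mu_i},$$
and put $w_i=0$ for the others. The theorem says that $\|\sum_i\zeta_i\sqrt{w_i}\,a^i\|\le\|\zeta\|$ for all $\zeta$. So $w\in W$ by (4.1). Finally,
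$$\sum_i|\lambda_i|d_i(x)=\sqrt{\pi/2}\ U(\lambda)\sum_i\sqrt{\mu_iw_i}\,d_i(x),$$
and the last sum is at most $\rho(x)$ by the Cauchy–Schwarz inequality. □

**Theorem 4.2.** *For a consistent LFP,*
$$\chi=\min_{\nu\ \mathrm{absolute}}\|A\|_\nu H_\nu\qquad\text{and}\qquad\tfrac18\chi^2\le N(0)\le4\chi^2.$$

**Proof.** Fix an absolute norm $\nu$ and a point $x\notin C$. Put $\bar x=P_C(x)$ and $e=x-\bar x$. We use the standard duality argument for Hoffman constants (cf. [23]). Consider the compact convex set
$$\Gamma=\{\lambda\in\Lambda(\bar x):\nu^*(\lambda)\le H_\nu\|e\|\}.$$
Let $v\in\mathbb R^n$. For small $s>0$ we have $d(\bar x+sv)=s\zeta$. Here $\zeta_i$ equals $|\langle a^i,v\rangle|$ for equations, $\max\{\langle a^i,v\rangle,0\}$ for active inequalities, and $0$ otherwise. Since $e$ is normal to $C$ at $\bar x$,
$$\langle e,v\rangle\le\frac{\|e\|\,d_C(\bar x+sv)}s\le H_\nu\|e\|\,\nu(\zeta)=\max_{\lambda\in\Gamma}\langle A^T\lambda,v\rangle.$$
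By separation, $e\in A^T\Gamma$. With (4.3), this shows $\chi\le\|A\|_\nu H_\nu$.

Conversely, let $\lambda$ attain the minimum in the definition of $\chi$ at $x$. By (4.2),
$$d_C(x)^2\le\sum_i|\lambda_i|d_i(x),\qquad U(\lambda)\le\chi\,d_C(x). \tag{4.4}$$
The function $U$ is an absolute norm. For its dual norm $\nu$ we have $\|A\|_\nu\le1$, and (4.4) gives $H_\nu\le\chi$. This proves the first statement.

By (4.4) and Lemma 4.1, $K(0)\le\sqrt{\pi/2}\,\chi$. The absolute norm
$$\nu(\zeta)=\max_{w\in W}\Big(\sum_iw_i\zeta_i^2\Big)^{1/2}$$
has $H_\nu=K(0)$, and $\|A\|_\nu\le\sqrt2$ by (4.1). Hence $\chi\le\sqrt2\,K(0)$. Theorem 3.6 now gives the second statement. □

**Theorem 4.3.** *Let the LFP be consistent and $R=d_C(x^0)$.*

*(a) The iterates of Algorithm 2.4 with $h=0$ satisfy*
$$\nu(d(x^k))\le114\lceil\log_2m\rceil\,\frac{\|A\|_\nu R}k$$
*for all absolute norms $\nu$ and all $k\ge1$.*

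*(b) For $0<\varepsilon<R$, Algorithm 2.5 reaches distance $\varepsilon$ from $C$ after an expected number $O(\chi\log^4m\,\log(2R/\varepsilon))$ of products with $A$ and $A^T$.*

**Proof.** Choose $\lambda$ with $\nu^*(\lambda)\le1$ and $\langle\lambda,d(x^k)\rangle=\nu(d(x^k))$. Then (a) follows from Lemma 4.1, (4.3) and Theorem 3.5. Part (b) follows from Theorems 3.7 and 4.2 and Remark 2.6. □

For consistent equations of full column rank, weighted Euclidean norms give $\chi^2\le\kappa_*$, with $\kappa_*$ as in the Introduction. For inequalities, $\chi$ can be far smaller than the condition number for any fixed weights.

**Example 4.4.** Let $C\subset\mathbb R^{2r}$ be the product of $r$ regular polygons with $r\ge4$ sides each, so that $m=r^2$. Normals that are active at a common point have nonnegative inner products. Hence $U(\lambda)=\|A^T\lambda\|$ for all multipliers, and $\chi=1$.

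Now let $\nu(\zeta)=\|(w_i\zeta_i)_i\|_q$, with any $w>0$ and any $1\le q\le\infty$. In each polygon select a side of least weight, and let $w_*$ be the largest of these $r$ weights. In one polygon all weights are at least $w_*$. One of the two coordinate vectors of its plane then shows that $\|A\|_\nu\ge\frac12w_*r^{1/q}$.

Take the point that lies, in every polygon, at a small distance $s$ outside the midpoint of the selected side. It has $d_C=s\sqrt r$ and $\nu(d)\le sw_*r^{1/q}$. Therefore
$$\|A\|_\nu H_\nu\ge\tfrac12m^{1/4}$$
for every weighted $\ell_q$ norm, whereas $N(0)\le4$.

### 4.2. Objectives and inconsistent systems

The same iteration minimizes a smooth convex function over $C$. This includes linear programming. It also includes the projection onto a block of inequalities, which is the analogue of a block Kaczmarz step.

**Corollary 4.5.** *Let $F$ be convex with $L$-Lipschitz gradient on $\mathbb R^n$. Let $x^*\in C$ and $\lambda\in\Lambda(x^*)$ satisfy $\nabla F(x^*)+A^T\lambda=0$. Suppose that positive bounds $\bar R\ge\|x^0-x^*\|$ and $\bar U\ge U(\lambda)$ are known. Fix $k$, put $\eta=\sqrt M\,\bar R/k$, and run Algorithm 2.4 with $h=F/(L+\bar U/\eta)$. Then*
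$$\rho(x^k)\le3\eta,\qquad-4\bar U\eta\le F(x^k)-F(x^*)\le\tfrac12\big(L\eta^2+\bar U\eta\big).$$

**Proof.** Write $\rho=\rho(x^k)$. Theorem 3.5 gives
$$\rho^2+2\big(h(x^k)-h(x^*)\big)\le\eta^2,$$
which implies the upper bound on $F$. Convexity, (4.2) and Lemma 4.1 give
$$F(x^k)-F(x^*)\ge-\sqrt{\pi/2}\ \bar U\rho.$$
Hence $\rho^2-\sqrt{2\pi}\,\eta\rho\le\eta^2$. So $\rho\le3\eta$, and the lower bound on $F$ follows. □

By (4.3), $U(\lambda)$ never exceeds the product $\|A\|\|\lambda\|$ that appears in the usual $O(1/k)$ estimates for such problems.

Finally we drop consistency. The definitions of $W$ and $\rho$ with $\Omega=\mathbb R^n$ do not need it.

**Proposition 4.6.** *For any LFP, consistent or not, Algorithm 2.4 with $h=0$ satisfies*
$$\mathbb E\,\rho(x^k)^2\le257p\,\rho(\bar x)^2+\frac{M\|x^0-\bar x\|^2}{k^2}\qquad\text{for all }\bar x\in\mathbb R^n,\ k\ge1.$$

**Proof.** Lemmas 3.1–3.4 do not use consistency. Neither does the proof of $\rho(x^k)^2\le\delta_k$ when $\Omega=\mathbb R^n$.

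Consider one iteration, conditionally on the past. Since $\omega_i=0$ whenever $u_i=0$, we have $G(\omega)=\sum_i\omega_ia^i(a^i)^T$. If the accepted trial is good, then $\omega/(256p)\in W$ by Lemma 3.3 and (4.1). Hence
$$\sum_i\omega_id_i(\bar x)^2\le256p\,\rho(\bar x)^2.$$
The accepted trial fails to be good with probability at most $1/m$. In that case the sum is at most $m\rho(\bar x)^2$ by (2.3). Its expectation is therefore at most $257p\,\rho(\bar x)^2$.

Summing Lemma 3.4 over the iterations gives
$$\alpha_k\,\mathbb E\,\delta_k\le\|x^0-\bar x\|^2+257p\,\alpha_k\,\rho(\bar x)^2,$$
as required. □

## 5. Conclusions

For every consistent convex feasibility problem, the function $\rho$ controls the worst-case speed of optimally planned admissible weights. Algorithm 2.4 decreases this function at an accelerated rate without being able to evaluate it. With restarts it needs, up to logarithmic factors, the square root of the number of steps of the best plan. For linear constraints the resulting condition number is $\chi$, the least Hoffman condition number over all absolute norms.

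The bounds count simultaneous sweeps and matrix-vector products. We claim no improvement in total sequential work over accelerated randomized row-action methods such as [18]. The constants have not been optimized, and we do not know whether the factor $\log m$ can be removed while keeping the cost of an iteration nearly linear.
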